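# IDENTIFYING ACTIVE MANIFOLDS BY NEAREST POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hare and Lewis proved that, for a prox-regular partly smooth set, a convergent sequence eventually lies on the active manifold if it carries normals tending to a relative interior point of the normal cone. We give an elementary proof of this theorem, its converse, and its version for functions, directly from their definitions. The shortest earlier argument we know, due to Wu, Lee and Xie, compares each iterate with a point of the manifold constructed by the inverse function theorem. We keep their comparison and show that any nearest point will serve. No differential geometry remains: under the same sharpness and continuity conditions on normal cones, the manifold may be any locally closed set.

*Key words:* Active Constraint Identification, Prox-regular, Partly Smooth, Nearest Point, Normal Cone

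## 1. Introduction

The reason for identification can be seen in the convex function
$$f(s,t)=s^2+|t|,$$
whose active manifold $\mathcal M$ is the axis $t=0$. Take a point $x\notin\mathcal M$, let $y$ be its nearest point in $\mathcal M$, and let $u$ be the unit vector pointing from $y$ to $x$. Some subgradient $w$ at $y$ satisfies $\langle w,u\rangle=1$. By monotonicity, every subgradient $v$ at $x$ satisfies $\langle v,u\rangle\ge1$. Small subgradients therefore occur only on $\mathcal M$. In this paper we prove the identification theorem of Hare and Lewis [1, Thm 1] in the same way.

That theorem grew out of work on convex constraints by Burke and Moré [2] and Wright [3], and out of the notion of partial smoothness introduced by Lewis [4]. For its main implication, and for the case of functions, [1] refers to [5, Thm 4.1 & 5.3], where identification is obtained through a study of the smoothness of the projection mapping. Later treatments include those of Lewis and Zhang [6] and of Drusvyatskiy and Lewis [7], and an extension to set-valued operators by Qin and Liang [8].

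In 2026 Wu, Lee and Xie gave a short argument for functions and $\mathcal C^1$ manifolds [9, Lem 3.5]. They use the inverse function theorem to write the manifold as a graph over its tangent space [9, Lem 2.1]. They then split each iterate into tangential and normal components, and move it to the point of the graph with the same tangential component. Finally they perturb the limiting subgradient in the limiting direction of these displacements and add two prox-regularity inequalities, reaching a contradiction.

Our proof ends with the same perturbation and addition, and the credit for that step belongs to [9]. The simplification lies in what comes before it.

- **The graph construction is removed.** Nearest points are avoided in [9] because projection onto a $\mathcal C^1$ manifold need not be single valued or smooth. Neither property is needed. The displacement from any nearest point is a regular normal, so the limiting direction is normal by definition. We use no inverse function theorem, tangent space or local coordinates.
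- **No equivalence of definitions is imported.** The argument of [9] starts from a quadratic inequality and from conditions on subdifferentials, while the hypotheses of [1] concern unique nearest points and epigraphs. The usual links are [11, Thm 1.3] and [5, Thm 5.1]. We obtain the inequality by one maximization over a ball, and reduce functions to sets in a few lines.

The resulting proof also applies when $\mathcal M$ is not a $\mathcal C^1$ manifold (Section 4).

Related ideas appear in the work of Davis, Drusvyatskiy and Jiang [10]. Their "proximal aiming" inequality compares a point with its projection onto a smooth manifold that is already assumed identifiable. They also combine prox-regularity at two points with inner semicontinuity, to derive a Whitney-type condition [10, Prop 3.16].

Section 2 contains the whole proof. Section 3 recovers the algorithmic conclusions of [1].

### 1.1. *Notation*

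Our terminology is that of [12]. For a set $C\subseteq\mathbf R^m$, we write $\operatorname{dist}(x,C)$ for the Euclidean distance from $x$ to $C$, which is $+\infty$ if $C$ is empty. We write $P_C(x)$ for the set of nearest points and $\operatorname{rint}C$ for the interior of $C$ relative to its affine hull.

The set $C$ is *locally closed* at $\bar x\in C$ if its intersection with some closed ball about $\bar x$ is closed. In that case $P_C(x)$ is nonempty for all $x$ near $\bar x$.

A vector $v$ is a *regular normal* to $C$ at $x\in C$ if
$$\langle v,y-x\rangle\le o(|y-x|)\quad\text{as } y\to x \text{ in } C.$$
These vectors form a convex cone $\hat N_C(x)$. The *normal cone* $N_C(x)$ consists of all limits of vectors $v_k\in\hat N_C(x_k)$ with $x_k\to x$ in $C$. At points outside $C$ both cones are empty. Expanding $|x-y|^2\le|x-c|^2$ for $c\in C$ shows that
$$y\in P_C(x)\quad\Longrightarrow\quad x-y\in\hat N_C(y).\tag{1}$$

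At any point where $f:\mathbf R^m\to\bar{\mathbf R}$ is finite, its limiting subdifferential satisfies
$$\partial f(x)=\{w:(w,-1)\in N_{\operatorname{epi}f}(x,f(x))\}\tag{2}$$
[12, Thm 8.9]. This formula, often taken as the definition of $\partial f$, is the only result quoted in the proof of Theorem 1.

## 2. Building Blocks and Tools

We use the definitions of [1].

**Definition 2.1 (Prox-regularity)** *A closed set $S\subseteq\mathbf R^m$ is* prox-regular *at $\bar x\in S$ if every point close to $\bar x$ has exactly one nearest point in $S$. A lower semicontinuous function $f$, finite at $\bar x$, is* prox-regular *there if $\operatorname{epi}f$ has this property at $(\bar x,f(\bar x))$.*

**Definition 2.2 (Partial Smoothness)** *Let $\mathcal M\subseteq S$ be a $\mathcal C^2$ manifold about $\bar x\in\mathcal M$. The set $S$ is* partly smooth *at $\bar x$ relative to $\mathcal M$ if*

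- *at each point of $\mathcal M$ near $\bar x$, the set $S$ is locally closed and $N_S=\hat N_S$;*
- *$N_{\mathcal M}(\bar x)\subseteq N_S(\bar x)-N_S(\bar x)$; and*
- *the restriction of $N_S$ to $\mathcal M$ is continuous at $\bar x$.*

*A function $f$, finite at $\bar x$, is* partly smooth *there relative to a manifold $\mathcal M$ if $\operatorname{epi}f$ is partly smooth at $(\bar x,f(\bar x))$ relative to $\widehat{\mathcal M}=\{(x,f(x)):x\in\mathcal M\}$.*

We need only three immediate consequences of this definition. They make sense whenever $\bar x\in\mathcal M\subseteq S$.

**(a)** $\mathcal M$ is locally closed at $\bar x$.

**(b)** $N_{\mathcal M}(\bar x)\subseteq N_S(\bar x)-N_S(\bar x)$.

**(c)** For each $w\in N_S(\bar x)$, we have $\operatorname{dist}(w,N_S(y))\to0$ as $y\to\bar x$ in $\mathcal M$.

Prox-regularity enters through a classical inequality (see Federer [13, Thm 4.8] and [11, Thm 1.3]). A reader who takes this inequality as the definition may pass directly to Theorem 1. Our derivation adapts familiar ideas from proofs that Chebyshev sets are convex. In particular, $g$ below is Asplund's function [14], up to a constant factor and an affine term.

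**Lemma 2.3** *If $S$ is prox-regular at $\bar x$, then there exists $r>0$ such that*
$$2r\langle v,y-x\rangle\le|v|\,|y-x|^2\tag{3}$$
*for all $x,y\in S$ with $|x-\bar x|<r$ and all $v\in N_S(x)$.*

**Proof:** Choose $r$ so that $P=P_S$ is single valued on the open ball $U$ of radius $2r$ about $\bar x$. Since $P$ is locally bounded and has closed graph, it is continuous on $U$. Inequality (3) passes to limits, so we may assume $v\in\hat N_S(x)$.

For small $t\in(0,1)$, the point $a=x+t(y-x)$ satisfies $|a-\bar x|<r$. Define
$$g(z):=\operatorname{dist}(z,S)^2-|z-a|^2=\min_{s\in S}\big\{|a-s|^2+2\langle z-a,a-s\rangle\big\}.$$
Averaging the choices $s=x$ and $s=y$ with weights $1-t$ and $t$ gives $g\le t(1-t)|y-x|^2$ everywhere. On $U$ the minimum is attained at $s=P(z)$, so
$$2\langle h,a-P(z+h)\rangle\le g(z+h)-g(z)\le2\langle h,a-P(z)\rangle$$
for small $h$. Hence $\nabla g(z)=2(a-P(z))$ on $U$.

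Let $z$ maximize $g$ over the closed ball of radius $r$ about $a$, which lies in $U$, and put $p=P(z)$. The first-order condition for a maximum over this ball is $\langle z-a,a-p\rangle=r|a-p|$. Therefore
$$2r|a-p|\le g(z)\le t|y-x|^2 .$$
In particular $|p-x|=O(t)$. As $p\in S$ and $v$ is a regular normal,
$$t\langle v,y-x\rangle=\langle v,a-p\rangle+\langle v,p-x\rangle\le\frac{t}{2r}|v|\,|y-x|^2+o(t).$$
Divide by $t$ and let $t\downarrow0$. □

We now prove [1, Thm 1].

**Theorem 1 (Active Manifold Identification)**

(i) *Let the set $S$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$. If $x_k\to\bar x$ and $d_k\to\bar n\in\operatorname{rint}N_S(\bar x)$, then*
$$\operatorname{dist}(d_k,N_S(x_k))\to0\iff x_k\in\mathcal M\text{ for all large }k.$$

(ii) *Let the function $f$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$, with $0\in\operatorname{rint}\partial f(\bar x)$. If $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$, then*
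$$\operatorname{dist}(0,\partial f(x_k))\to0\iff x_k\in\mathcal M\text{ for all large }k.$$

*Both parts remain true with partial smoothness replaced by (a)–(c). In part (ii) these conditions are imposed on $\widehat{\mathcal M}\subseteq\operatorname{epi}f$ at $(\bar x,f(\bar x))$.*

**Proof:** (i) Since $d_k\to\bar n$, we may replace each $d_k$ by $\bar n$. The implication $(\Leftarrow)$ is then (c).

For $(\Rightarrow)$, choose $v_k\in N_S(x_k)$ with $v_k\to\bar n$, and suppose that $x_k\notin\mathcal M$ along a subsequence. By (a), for large $k$ we may pick any $y_k\in P_{\mathcal M}(x_k)$. Then $|x_k-y_k|\le|x_k-\bar x|$, so $y_k\to\bar x$. By (1), along a further subsequence,
$$u_k:=\frac{x_k-y_k}{|x_k-y_k|}\to u\in N_{\mathcal M}(\bar x),\qquad|u|=1.$$
By (b) and $\bar n\in\operatorname{rint}N_S(\bar x)$, we have $\bar n+\varepsilon u\in N_S(\bar x)$ for some $\varepsilon>0$. By (c), there are $w_k\in N_S(y_k)$ with $w_k\to\bar n+\varepsilon u$. Apply (3) to $v_k$ at $x_k$ and to $w_k$ at $y_k$, add, and divide by $|x_k-y_k|$:
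$$2r\langle w_k-v_k,u_k\rangle\le(|v_k|+|w_k|)\,|x_k-y_k|.$$
In the limit $2r\varepsilon\le0$, a contradiction.

(ii) Let $K=N_{\operatorname{epi}f}(\bar x,f(\bar x))$, and let $L$ be the linear span of $\partial f(\bar x)$. By (3), every element of $K$ is a regular normal, so $K$ is a convex cone. By (2), it contains $(0,-1)$.

Adding a large multiple of $(0,-1)$ to any $(w,\beta)\in K$ shows, by (2), that $w$ is a multiple of a subgradient. Thus $K\subseteq L\times\mathbf R$. Conversely, $K$ contains every $(w,-\beta)\in L\times\mathbf R$ near $(0,-1)$, because $w/\beta$ is then a small vector of $L$ and hence a subgradient. So $(0,-1)\in\operatorname{rint}K$.

By (2) and rescaling,
$$\operatorname{dist}(0,\partial f(x_k))\to0\iff\operatorname{dist}\big((0,-1),N_{\operatorname{epi}f}(x_k,f(x_k))\big)\to0.$$
By part (i), the latter holds exactly when $(x_k,f(x_k))\in\widehat{\mathcal M}$, that is $x_k\in\mathcal M$, for all large $k$. □

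## 3. Algorithms

For completeness we deduce the three identification results of [1]. In each of them, (a)–(c) may replace partial smoothness. The first two deductions are condensed from [1]. The third no longer needs the theorem on proximal envelopes [16, Thm 2.3] quoted there.

### 3.1. *Subgradient Projection*

**Theorem 2** *Suppose $x_{k+1}\in P_S(x_k-s_kw_k)$, where $w_k\in\partial f(x_k)$ and $\liminf_k s_k>0$. Suppose also that $x_k\to\bar x$ and $w_k\to\bar w$, the latter being automatic for $f\in\mathcal C^1$. Then $\operatorname{dist}(-w_k,N_S(x_k))\to0$.*

*If in addition $S$ is prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$, with $-\bar w\in\operatorname{rint}N_S(\bar x)$, then $x_k\in\mathcal M$ for all large $k$.*

**Proof:** By (1), the vector $(x_k-x_{k+1})/s_k-w_k$ lies in $N_S(x_{k+1})$ for large $k$. It tends to $-\bar w$, as does $-w_{k+1}$. Now apply Theorem 1(i). □

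### 3.2. *Newton-like Methods*

**Theorem 3** *Let $f\in\mathcal C^1$ and let the matrices $H_k$ be bounded. Suppose $x_k\to\bar x\in S$ and, for all large $k$, the point $x_{k+1}$ minimizes*
$$\langle\nabla f(x_k),x-x_k\rangle+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle$$
*over $x\in S$. Then $\operatorname{dist}(-\nabla f(x_k),N_S(x_k))\to0$.*

*If in addition $S$ is prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$, with $-\nabla f(\bar x)\in\operatorname{rint}N_S(\bar x)$, then $x_k\in\mathcal M$ for all large $k$.*

**Proof:** We may take $H_k$ symmetric. Optimality of $x_{k+1}$ gives
$$-\nabla f(x_k)-H_k(x_{k+1}-x_k)\in\hat N_S(x_{k+1}).$$
These vectors tend to $-\nabla f(\bar x)$, as does $-\nabla f(x_{k+1})$. Now apply Theorem 1(i). □

### 3.3. *Proximal Points*

Write $P_R(z)=\operatorname{argmin}_y\{f(y)+\frac R2|y-z|^2\}$. The function $f$ is *prox-bounded* if it is bounded below by a quadratic. Estimates like those in the next proof appear in [15, Prop 2.11].

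**Theorem 4** *Let $f$ be prox-bounded, and prox-regular at $\bar x$. If $R>0$, $x_{k+1}\in P_R(x_k)$ and $x_k\to\bar x$, then $f(x_k)\to f(\bar x)$ and $\operatorname{dist}(0,\partial f(x_k))\to0$.*

*Suppose in addition that $f$ is partly smooth at $\bar x$ relative to $\mathcal M$, with $0\in\operatorname{rint}\partial f(\bar x)$. Then $x_k\in\mathcal M$ for all large $k$. Moreover, for each sufficiently large $R$, we have $\emptyset\ne P_R(z)\subseteq\mathcal M$ for all $z$ near $\bar x$.*

**Proof:** Consider any sequences $z_k\to\bar x$ and $y_k\to\bar x$ with $y_k\in P_R(z_k)$. Lower semicontinuity and the bound $f(y_k)\le f(\bar x)+\frac R2|\bar x-z_k|^2$ give $f(y_k)\to f(\bar x)$. Optimality gives subgradients $R(z_k-y_k)\in\partial f(y_k)$, which tend to $0$. Under the additional hypotheses, Theorem 1(ii) shows that $y_k\in\mathcal M$ for all large $k$. The choice $z_k=x_k$, $y_k=x_{k+1}$ proves every assertion except the last.

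For the last, it now suffices to show that proximal points of $z$ exist and tend to $\bar x$ as $z\to\bar x$. By (3) with the normal $(0,-1)$, the open ball of radius $r$ about $(\bar x,f(\bar x)-r)$ misses $\operatorname{epi}f$. Hence $f(y)\ge f(\bar x)-|y-\bar x|^2/r$ when $|y-\bar x|<r$. Together with prox-boundedness, this gives a constant $\rho>0$ such that
$$f(y)\ge f(\bar x)-\tfrac\rho2|y-\bar x|^2\quad\text{for all }y.$$
For $R>\rho$ the proximal objective is lower semicontinuous and coercive, so $P_R(z)\ne\emptyset$. Comparing its values at $y\in P_R(z)$ and at $\bar x$ yields $(R-\rho)|y-\bar x|\le2R|z-\bar x|$. □

## 4. Necessity of Closedness, but Not of Smoothness

The first example shows that (a)–(c) do not force $\mathcal M$ to be smooth. The second shows that (a) cannot be dropped.

**Example 4.1 (An Active Set with Corners)** Let $h:\mathbf R\to\mathbf R$ agree with $t^2$ at $0$ and at the points $\pm2^j$ $(j\in\mathbf Z)$, and be affine between consecutive such points. Then $h$ is convex, and its one-sided slopes at $t$ have modulus at most $3|t|$. Let $S=\operatorname{epi}h$, let $\mathcal M$ be the graph of $h$, and let $\bar x=(0,0)$.

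The set $S$ is closed and convex, hence prox-regular, and $\mathcal M$ is closed. The cone $N_S(t,h(t))$ is generated by the vectors $(s,-1)$ with $s\in\partial h(t)$. So $N_S(\bar x)$ is the downward vertical ray, and (c) holds. A regular normal $(\alpha,\beta)$ to $\mathcal M$ at $(t,h(t))$ has nonpositive inner product with both one-sided tangent directions, so $|\alpha|\le3|t||\beta|$. Thus $N_{\mathcal M}(\bar x)$ lies in the vertical axis, and (b) holds.

Theorem 1 therefore applies, although $\mathcal M$ has corners arbitrarily close to $\bar x$. □

**Example 4.2 (Failure without Closedness)** Let $S$ be the closed upper half-plane, and let $\mathcal M$ be the horizontal axis with the points $x_k=(1/k,0)$ removed. Conditions (b) and (c) hold at the origin. The vector $(0,-1)\in\operatorname{rint}N_S(0,0)$ is normal to $S$ at every $x_k$, yet no $x_k$ lies in $\mathcal M$. □

In [9], prox-regularity and inner semicontinuity are assumed only for subgradients near zero. Nearest points remove the need for smoothness in that setting too.

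**Proposition 5** *Let $f$ be finite at $\bar x\in\mathcal M$, let $\mathcal M$ be locally closed at $\bar x$, and let $f|_{\mathcal M}$ be continuous at $\bar x$. Suppose there are $\delta,\rho>0$ such that*

(i) *$f(y)\ge f(x)+\langle v,y-x\rangle-\rho|y-x|^2$ whenever $v\in\partial f(x)$ and each of $|x-\bar x|$, $|y-\bar x|$, $|f(x)-f(\bar x)|$ and $|v|$ is less than $\delta$;*

(ii) *for each $w\in N_{\mathcal M}(\bar x)$ with $|w|<\delta$, we have $\operatorname{dist}(w,\partial f(y))\to0$ as $y\to\bar x$ in $\mathcal M$.*

*If $x_k\to\bar x$, $f(x_k)\to f(\bar x)$ and $\operatorname{dist}(0,\partial f(x_k))\to0$, then $x_k\in\mathcal M$ for all large $k$.*

**Proof:** If not, choose $y_k$, $u_k$ and $u$ as in the proof of Theorem 1. Take $v_k\in\partial f(x_k)$ tending to $0$ and, by (ii), $w_k\in\partial f(y_k)$ tending to $\delta u/2$. Adding the inequalities (i) at $x_k$ and at $y_k$ gives $\langle w_k-v_k,u_k\rangle\le2\rho|x_k-y_k|$ for large $k$. In the limit $\delta/2\le0$, a contradiction. □

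This contains [9, Lem 3.5]. There (i) is assumed, and sharpness and nondegeneracy make every small normal to $\mathcal M$ at $\bar x$ a subgradient, so inner semicontinuity gives (ii).

## 5. Concluding Remarks

The proof of Theorem 1 gives each hypothesis a single task. Local closedness supplies nearest points, and with them a unit normal $u$ to $\mathcal M$. Sharpness and nondegeneracy allow $\bar n$ to be moved in the direction $u$. Continuity carries the new normal to the nearest points, and prox-regularity yields the contradiction. Smoothness of the active manifold matters for sensitivity analysis and for fast local methods, but identification under these hypotheses does not depend on it.
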